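# On a Short Proof of the Data-Dependent Generalization Bound for SGLD in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of a learning algorithm is the gap between its loss on fresh data and its loss on the training set. Li, Luo and Qiao (2020) bounded this gap for mini-batch stochastic gradient Langevin dynamics (SGLD) at the rate $1/n$, in terms of the empirical gradient norms along the training path. Their proof and its later simplification compare two runs of the algorithm, which requires estimating the divergence between two large Gaussian mixtures. We give a proof that needs neither a second run nor that estimate. We generate each mini-batch by drawing a batch that avoids a given data point and then letting a hidden coin decide whether to swap the point in. Each step then reduces to $\ln(1+x)\le x$ and the Gaussian moment generating function. The proof also gives a stronger theorem: the gradient variance replaces the squared gradient norm, the constant drops from $8.12$ to $5.66$, every batch size $b<n$ is allowed, and the learning rate may grow linearly with $b$.

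## 1 Introduction

Many learning tasks ask us to minimize $\mathbb E_{z\sim\mathcal D}[F(w,z)]$ over $w\in\mathbb R^d$, where the objective $F$ need not be convex and $\mathcal D$ is known only through an i.i.d. sample $S=(z_1,\dots,z_n)$. The output is judged by a loss $\mathcal L$, possibly different from $F$. A basic question is how far its population loss can be from its empirical loss.

We consider this question for SGLD:

$$
W_t=W_{t-1}-\gamma_t\nabla F(W_{t-1},S_{B_t})+\zeta_t,\qquad \zeta_t\sim\mathcal N\big(0,\tfrac{\sigma_t^2}{2}I_d\big),\qquad t=1,\dots,T, \tag{1}
$$

where $B_t$ is a random mini-batch of size $b$. The main theorem of Li et al. (2020, Theorem 11) assumes that $\mathcal L$ is $C$-bounded, $F$ is $L$-Lipschitz, $b\le n/2$ and $\gamma_t\le\sigma_t/(20L)$. It concludes that the expected generalization error satisfies

$$
\mathrm{err}_{\mathrm{gen}}\le\frac{8.12\,C}{n}\sqrt{\mathbb E_S\left[\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\,\mathbf g_{\mathrm e}(t)\right]}, \tag{2}
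$$

where $\mathbf g_{\mathrm e}(t)$ is the empirical squared gradient norm at step $t$. The difficult part is to obtain the factor $1/n$ when $b$ is small. This paper gives a short proof of (2).

### 1.1 Related Work

Following the stability analysis of SGD by Hardt et al. (2016), Mou et al. (2018) proved a $1/n$ bound for SGLD in terms of $L$, using the Fokker–Planck equation. Li et al. (2020) obtained (2) by comparing SGLD with a second run in which one data point has zero gradient. A step of either run is a mixture of $\binom nb$ Gaussians, with densities $p_B$ and $p'_B$ indexed by the batches. Their Lemma 21 bounds the divergence between these mixtures by an infinite series, which leads to the integral

$$
\int\frac{(p_B-p'_B)^2}{p_A}. \tag{3}
$$

They estimate (3) by a reduction to the plane, a case analysis and a numerical integration.

The simplest earlier proof of a bound of this type that we know is due to Banerjee et al. (2022). They shorten the passage to (3) and then estimate (3) in a separate theorem, which covers exponential families. They still use two runs and assume $b\le n/2$, and their final bound involves the gradient at a fresh data point.

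Another line of work uses mutual information (Xu and Raginsky, 2017). From it we borrow the chain rule over iterations (Pensia et al., 2018), the reduction to one data point at a time (Bu et al., 2020), and reference distributions that depend on the remaining data (Negrea et al., 2019). The last two papers condition on the mini-batches. In this way Negrea et al. obtain a gradient-variance bound with no restriction on the learning rate, but with $1/\sqrt{nb}$ in place of $1/n$.

Our treatment of mini-batches comes from differential privacy. Lemma 6 below is the second-moment calculation for the sampled Gaussian mechanism (Abadi et al., 2016; Mironov et al., 2019). The decomposition of a fixed-size batch in Definition 4 appears in Birrell et al. (2024, Lemma A.1); see also Balle et al. (2018). Closest to our approach, Wu et al. (2021) apply Rényi bounds for this mechanism to the generalization of SGLD, under a step-size condition that relaxes as the batch grows. They use Poisson sampling and take the worst case at each step, so their bounds depend on $L$ and do not give (2). Thudi et al. (2024) prove data-dependent Rényi bounds in terms of exponential moments along the path.

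### 1.2 Overview of Our Results

**The hidden-swap method.** The individual tools are thus known, and our contribution is the way they are combined. To measure what SGLD learns about $z_i$, we reveal a batch that avoids $i$, together with the index $j$ that $i$ would replace. We hide whether the replacement happens. One step is then a Gaussian that does not involve $z_i$, shifted with probability $b/n$ by a multiple of $\nabla F(w,z_j)-\nabla F(w,z_i)$. The information this step carries is quadratic in both the probability and the shift. Averaging over $i$ and $j$ produces the empirical gradient variance.

| | Li et al. (2020) | Banerjee et al. (2022) | This paper |
|---|---|---|---|
| Second run of SGLD | one point zeroed | one point resampled | none |
| Comparison at each step | two mixtures with $\binom nb$ components | two mixtures with $\binom nb$ components | a two-component mixture and its first component |
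| Integral needed | (3), estimated numerically | (3), estimated in a separate theorem | Gaussian moment generating function |

**Extensions.** The same proof applies to:

1. outputs that are functions of the whole path (Remark 9);
2. log-Lipschitz noises (Appendix A.1);
3. momentum, Nesterov's method and Entropy-SGD (Appendix A.2).

Appendix A.3 treats the population-norm variant that Li et al. state after their theorem. The proof of (2) is complete in Section 3 and uses nothing from the appendix. We do not address their separate results on Langevin dynamics with $\ell_2$ regularization.

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $W_{<t}=(W_0,\dots,W_{t-1})$. For $B\subseteq[n]$, let $F(w,S_B)=\frac1{|B|}\sum_{k\in B}F(w,z_k)$. In (1), the numbers $\gamma_t\ge0$ and $\sigma_t>0$ are deterministic, and $B_t$ is uniform among the $b$-element subsets of $[n]$. The dataset, the initial point $W_0$, the batches and the noises are mutually independent. All maps are assumed measurable.

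We call $\mathcal L$ *$C$-bounded* if $|\mathcal L|\le C$, which includes losses with values in $[0,C]$. The only consequence of $F$ being $L$-Lipschitz that we use is $\|\nabla F\|\le L$.

**Definition 1 (Expected generalization error).** With $\mathcal L(w,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\mathcal L(w,z)$, let

$$
\mathrm{err}_{\mathrm{gen}}=\frac1n\sum_{i=1}^n\mathbb E\big[\mathcal L(W_T,\mathcal D)-\mathcal L(W_T,z_i)\big].
$$

**Definition 2 (Gradient norm and variance).** Write $g_{t,i}=\nabla F(W_{t-1},z_i)$ and $\bar g_t=\frac1n\sum_i g_{t,i}$, and let

$$
\mathbf g_{\mathrm e}(t)=\mathbb E\Big[\frac1n\sum_{i=1}^n\|g_{t,i}\|^2\,\Big|\,S\Big],\qquad
\mathbf v_{\mathrm e}(t)=\mathbb E\Big[\frac1n\sum_{i=1}^n\|g_{t,i}-\bar g_t\|^2\,\Big|\,S\Big].
$$

Since a variance is at most the corresponding second moment, $\mathbf v_{\mathrm e}(t)\le\mathbf g_{\mathrm e}(t)$.

**Mutual Information.** Let $\mathrm{KL}(P,Q)=\int\ln\frac{\mathrm dP}{\mathrm dQ}\,\mathrm dP$ and $I(X;Y)=\mathrm{KL}(P_{X,Y},P_X\otimes P_Y)$. For a random vector $W$ in $\mathbb R^d$, let $I(X;W\mid Y)=\mathbb E\,\mathrm{KL}(P_{W|X,Y},P_{W|Y})$. The main proof cites only the following textbook facts (see, e.g., Polyanskiy and Wu, 2025).

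**Lemma 3.**

- (a) *(Pinsker's inequality.)* If $|f|\le C$, then $\big|\int f\,\mathrm dP-\int f\,\mathrm dQ\big|\le C\sqrt{2\,\mathrm{KL}(P,Q)}$.
- (b) *(Data processing and chain rule.)* $I(X;\psi(Y))\le I(X;Y)$ for every map $\psi$, and $I(X;Y,W)=I(X;Y)+I(X;W\mid Y)$.
- (c) *(Change of reference.)* If the distribution $R_Y$ depends only on $Y$, then $I(X;W\mid Y)\le\mathbb E\,\mathrm{KL}(P_{W|X,Y},R_Y)$.

In (c), the right side equals the left side plus the nonnegative term $\mathbb E\,\mathrm{KL}(P_{W|Y},R_Y)$.

## 3 Hidden-Swap Method

We begin with a way of generating a mini-batch that singles out one index.

**Definition 4 (Swap representation).** Fix $i\in[n]$ and $1\le b\le n-1$. Draw a uniform $b$-element subset $A$ of $[n]\setminus\{i\}$ and a uniform element $J$ of $A$. Independently, toss a coin $c\in\{0,1\}$ with $\Pr[c=1]=b/n$. Set $B=A$ if $c=0$, and $B=(A\setminus\{J\})\cup\{i\}$ if $c=1$.

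The set $B$ is a uniform mini-batch. Indeed, it contains $i$ with probability $b/n$, and its law is invariant under permutations of $[n]\setminus\{i\}$. These two properties determine a law on $b$-element sets, and the uniform law has both. By the same symmetry, $J$ is uniform on $[n]\setminus\{i\}$.

**Theorem 5.** Let $\mathcal L$ be $C$-bounded and $F$ be $L$-Lipschitz, and let

1. the batch size satisfy $1\le b\le n-1$;
2. the learning rates satisfy $\gamma_t\le b\,\sigma_t/(3L)$.

Then $T$ steps of SGLD (1) satisfy

$$
|\mathrm{err}_{\mathrm{gen}}|\le\frac{4C}{\sqrt{n(n-1)}}\sqrt{\mathbb E_S\left[\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\,\mathbf v_{\mathrm e}(t)\right]}.
$$

The proof needs one calculation.

**Lemma 6.** Let $R=\mathcal N(m,\frac{\sigma^2}2I_d)$ and $R'=\mathcal N(m+u,\frac{\sigma^2}2I_d)$, where $\|u\|\le 2\sigma/3$. For every $q\in[0,1]$,

$$
\mathrm{KL}\big((1-q)R+qR',\,R\big)\le\frac{4q^2\|u\|^2}{\sigma^2}.
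$$

**Proof.** Let $h=\frac{\mathrm dR'}{\mathrm dR}-1$, so that $\mathbb E_R[h]=0$. Since $\ln(1+x)\le x$, the divergence is

$$
\mathbb E_R\big[(1+qh)\ln(1+qh)\big]\le\mathbb E_R\big[(1+qh)\,qh\big]=q^2\,\mathbb E_R[h^2]. \tag{4}
$$

Put $a=\sqrt2\,u/\sigma$. Under $R$ we have $1+h=e^{\langle a,\xi\rangle-\|a\|^2/2}$ with $\xi$ standard Gaussian, so $\mathbb E_R[h^2]=e^{\|a\|^2}-1$. As $\|a\|^2\le1$, this is at most $2\|a\|^2=4\|u\|^2/\sigma^2$. ∎

**Proof of Theorem 5.** *One data point.* The $i$-th term in Definition 1 is the difference between the integrals of $\mathcal L$ under $P_{W_T}\otimes\mathcal D$ and under the joint law of $(W_T,z_i)$. By Lemma 3(a) and the concavity of the square root,

$$
|\mathrm{err}_{\mathrm{gen}}|\le C\sqrt{\frac2n\sum_{i=1}^nI(z_i;W_T)}. \tag{5}
$$

Fix $i$, and generate the batches $B_t$ from independent copies $(A_t,J_t,c_t)$ of the triple in Definition 4. This does not change the joint law of $S$ and the path. Let

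$$
U=\big(W_0,\ (z_k)_{k\ne i},\ (A_t,J_t)_{t\le T}\big).
$$

The coins are not part of $U$. Since $U$ is independent of $z_i$, Lemma 3(b) gives

$$
I(z_i;W_T)\le I(z_i;U,W_1,\dots,W_T)=\sum_{t=1}^TI(z_i;W_t\mid U,W_{<t}). \tag{6}
$$

*One step.* The update (1) reads $W_t=m_t+c_tu_t+\zeta_t$, where

$$
m_t=W_{t-1}-\gamma_t\nabla F(W_{t-1},S_{A_t}),\qquad u_t=\frac{\gamma_t}{b}\,(g_{t,J_t}-g_{t,i}).
$$

Let $R$ and $R'$ be the Gaussians of Lemma 6 with parameters $m_t,u_t,\sigma_t$. The lemma applies because $\|u_t\|\le2\gamma_tL/b\le2\sigma_t/3$.

The pair $(c_t,\zeta_t)$ is independent of $(z_i,U,W_{<t})$, which determines $m_t$ and $u_t$. Hence the law of $W_t$ given $(z_i,U,W_{<t})$ is $(1-q)R+qR'$ with $q=b/n$. Moreover, $R$ depends only on $(U,W_{<t})$, because $i\notin A_t$. Lemmas 3(c) and 6 therefore give

$$
I(z_i;W_t\mid U,W_{<t})\le\frac{4b^2}{n^2\sigma_t^2}\,\mathbb E\|u_t\|^2
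=\frac{4\gamma_t^2}{n^2\sigma_t^2}\cdot\frac1{n-1}\sum_{j\ne i}\mathbb E\|g_{t,j}-g_{t,i}\|^2. \tag{7}
$$

The equality holds because $J_t$ is uniform on $[n]\setminus\{i\}$ and independent of $(S,W_{t-1})$.

*Averaging.* The right side of (7) depends only on the law of $(S,W_{t-1})$, which is the same for every choice of $i$. Summing over $t$ and $i$, and using $\sum_{i,j}\|g_{t,j}-g_{t,i}\|^2=2n\sum_i\|g_{t,i}-\bar g_t\|^2$, we obtain from (6) and (7) that

$$
\frac1n\sum_{i=1}^nI(z_i;W_T)\le\frac{8}{n(n-1)}\,\mathbb E_S\left[\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\,\mathbf v_{\mathrm e}(t)\right].
$$

Substituting into (5) proves the theorem. ∎

**Corollary 7 (Li et al., 2020, Theorem 11).** If $\mathcal L$ is $C$-bounded, $F$ is $L$-Lipschitz, $b\le n/2$ and $\gamma_t\le\sigma_t/(20L)$, then (2) holds, even with $5.66$ in place of $8.12$.

**Proof.** From $1\le b\le n/2$ we get $n\ge2$ and $b\le n-1$. Also $\sigma_t/(20L)\le b\sigma_t/(3L)$, so Theorem 5 applies. Finally, $\mathbf v_{\mathrm e}(t)\le\mathbf g_{\mathrm e}(t)$ and $4/\sqrt{n(n-1)}\le4\sqrt2/n<5.66/n$. ∎

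**Remark 8 (Why the coin is hidden).** If the coins were included in $U$, the same argument would charge each step $q\|u_t\|^2/\sigma_t^2$ instead of $4q^2\|u_t\|^2/\sigma_t^2$, and would give the rate $1/\sqrt{nb}$. Hiding one bit per step is thus enough to reach $1/n$. The remaining randomness of the batch, which is what creates the large mixtures in earlier proofs, can be revealed.

**Remark 9 (Pathwise bound).** Inequalities (5) and (6) remain valid when $W_T$ is replaced by any fixed function of $(W_0,\dots,W_T)$. Theorem 5 therefore also covers outputs such as weighted averages of the iterates.

## 4 Future Directions

Our proof uses the independence of the coins across iterations. This fails when batches come from reshuffling the data once per epoch, and we do not know an equally short argument for that scheme. In addition, (6) charges the algorithm for its entire path. It would be interesting to combine (7) with a contraction estimate, so that early gradients are discounted when only the last iterate is released.

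## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

A. Banerjee, T. Chen, X. Li and Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. *ICML*, 2022. arXiv:2201.03064.

J. Birrell, R. Ebrahimi, R. Behnia and J. Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.

Y. Bu, S. Zou and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020. arXiv:1901.04609.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

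J. Li, X. Luo and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020. arXiv:1902.00621.

I. Mironov, K. Talwar and L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018. arXiv:1707.05947.

J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019. arXiv:1911.02151.

A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

A. Thudi, H. Jia, C. Meehan, I. Shumailov and N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024. arXiv:2307.00310.

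B. Wu, Z. Liang, Y. Bian, C. Chen, J. Huang and Y. Yao. Generalization bounds for stochastic gradient Langevin dynamics: A unified view via information leakage analysis. arXiv:2112.08439, 2021.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A Proofs of the Extensions

### A.1 Extension to General Noises

**Proposition A.1.** Theorem 5 also holds if each $\zeta_t$ has a positive density whose logarithm is $(1/\sigma_t)$-Lipschitz.

**Proof.** Only Lemma 6 used the form of the noise. Let $R$ and $R'$ be the laws of $m+\zeta_t$ and $m+u+\zeta_t$, with $\|u\|\le2\sigma_t/3$. Then $h=\frac{\mathrm dR'}{\mathrm dR}-1$ satisfies $|h|\le e^{\|u\|/\sigma_t}-1\le2\|u\|/\sigma_t$. Hence (4) gives the conclusion of Lemma 6. ∎

### A.2 Extension to Other Gradient-Based Methods

**Proposition A.2.** Let $\Phi_t$ and $\Psi_t$ be fixed maps. Theorem 5 and Remark 9 hold for the iteration

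$$
W_t=\Phi_t(W_{<t})-\gamma_t\nabla F\big(\Psi_t(W_{<t}),S_{B_t}\big)+\zeta_t,
$$

with $g_{t,i}=\nabla F(\Psi_t(W_{<t}),z_i)$ in Definition 2.

**Proof.** Take $m_t=\Phi_t(W_{<t})-\gamma_t\nabla F(\Psi_t(W_{<t}),S_{A_t})$. This is still a function of $(U,W_{<t})$, and $J_t$ is independent of $(S,W_{<t})$. The rest of the proof is unchanged. ∎

For noisy momentum with coefficient $\eta$, set $W_{-1}=W_0$, $\Phi_t=W_{t-1}+\eta(W_{t-1}-W_{t-2})$ and $\Psi_t=W_{t-1}$. For Nesterov's method, use the same $\Phi_t$ and set $\Psi_t=\Phi_t$. For Entropy-SGD (Li et al., 2020, Algorithm 1), list all the noisy inner iterates as one sequence. Every other variable of that algorithm, including its output, is a fixed function of the initial point and the noisy iterates computed before it.

### A.3 Population Gradient Norm

The statement of this variant refers to a second run of SGLD, so its proof uses one. Let $(W'_t)$ be SGLD on $(z_1,\dots,z_{n-1},\mathbf 0)$, where $\mathbf 0$ is a data point with zero gradient.

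**Proposition A.3.** Under the assumptions of Corollary 7, with $z\sim\mathcal D$ independent of $(W'_t)$,

$$
|\mathrm{err}_{\mathrm{gen}}|\le\frac{5.8\,C}{n}\sqrt{\sum_{t=1}^T\frac{\gamma_t^2}{\sigma_t^2}\,\mathbb E\|\nabla F(W'_{t-1},z)\|^2}.
$$

**Proof.** Use the swap representation with $i=n$ and the same $U$ for both runs. The function $f(w,z)=\mathcal L(w,\mathcal D)-\mathcal L(w,z)$ is bounded by $2C$. We have $\mathrm{err}_{\mathrm{gen}}=\mathbb Ef(W_T,z_n)$ by symmetry, and $\mathbb Ef(W'_T,z_n)=0$ by independence. Thus $|\mathrm{err}_{\mathrm{gen}}|\le2C\sqrt{2K}$ by Lemma 3(a), where

$$
K=\mathrm{KL}\big(P_{z_n,U,W'_1,\dots,W'_T},\,P_{z_n,U,W_1,\dots,W_T}\big)=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(P'_t,P_t).
$$

The second equality is the chain rule for $\mathrm{KL}$. Here $P'_t$ and $P_t$ are the laws of step $t$ of the two runs given $(z_n,U)$, both started from $w=W'_{t-1}$.

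Let $\varphi_a$ denote the density of $\mathcal N(a,I_d)$. After a common translation and scaling, $P_t=(1-q)\varphi_0+q\varphi_a$ and $P'_t=(1-q)\varphi_0+q\varphi_{a'}$, where $q=b/n\le1/2$ and

$$
a'=\frac{\sqrt2\gamma_t}{b\sigma_t}\nabla F(w,z_{J_t}),\qquad a=a'-\frac{\sqrt2\gamma_t}{b\sigma_t}\nabla F(w,z_n).
$$

Both vectors have squared norm at most $0.02$. Using $\ln x\le x-1$ and $P_t\ge\varphi_0/2$,

$$
\mathrm{KL}(P'_t,P_t)\le\int\frac{(P'_t-P_t)^2}{P_t}\le2q^2\int\frac{(\varphi_a-\varphi_{a'})^2}{\varphi_0}=2q^2\Big(e^{\|a\|^2}-2e^{\langle a,a'\rangle}+e^{\|a'\|^2}\Big).
$$

The last bracket equals

$$
\big(e^{\|a\|^2/2}-e^{\|a'\|^2/2}\big)^2+2e^{(\|a\|^2+\|a'\|^2)/2}\big(1-e^{-\|a-a'\|^2/2}\big).
$$

The first term is at most $0.02\,e^{0.02}\|a-a'\|^2$ by the mean value theorem. The second is at most $e^{0.02}\|a-a'\|^2$, since $1-e^{-x}\le x$. Their sum is at most $1.05\|a-a'\|^2$, so

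$$
\mathrm{KL}(P'_t,P_t)\le\frac{4.2\,\gamma_t^2}{n^2\sigma_t^2}\|\nabla F(w,z_n)\|^2.
$$

The claim follows because $z_n$ is independent of $(W'_t)$ and $2\sqrt{8.4}<5.8$. ∎
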